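# Differentially Private SGDA Overfits on Smooth Convex-Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2022) proved that differentially private stochastic gradient descent ascent (DP-SGDA) attains the optimal weak primal-dual population risk on smooth convex-concave problems in $T\asymp n$ iterations. Their analysis treats the smoothness $L$ as a constant. We show that the guarantee collapses as soon as $L$ is of order $\sqrt{\log n}$. With their step size, batch size and noise level, there is such a loss on which the averaged iterate has empirical risk $O(n^{-1/2})$ and population risk $1/\mathrm{polylog}(n)$. In contrast, private SGD for convex minimization tolerates smoothness of order $\sqrt n$. We also determine, up to logarithms, how far a smaller step size can repair this. With $n$ iterations the best rate is $\min\{L/\sqrt n,n^{-1/4}\}$. For $L\le n^{1/6}$, reaching the optimal rate takes about $L^2n$ iterations. The proof shows that discretization error lets SGDA follow the gradient flow of a nonconvex potential. We use this flow to write an error-correcting code of the training set into the iterate.

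## 1 Introduction

AUC maximization, robust optimization and many other learning tasks take the form
$$\min_{w\in\mathcal W}\max_{v\in\mathcal V}\ F(w,v):=\mathbb E_{z\sim\mathcal D}[f(w,v;z)],$$
where $\mathcal D$ is known only through $n$ samples. When the samples are sensitive, a standard solver is DP-SGDA, which adds Gaussian noise to every step of stochastic gradient descent ascent.

Yang et al. (2022) showed that DP-SGDA attains the optimal weak primal-dual (PD) risk for convex-concave losses. They use $T\asymp n$ iterations for smooth losses and $T\asymp n^2$ for nonsmooth ones. In the smooth case, their generalization bound contains the factor $\exp(L^2\eta^2T/2)$, where $\eta$ is the step size. No such factor appears in convex minimization.

One might expect this factor to be an artifact of the proof, since the domain is bounded, the output is averaged, and privacy itself promotes generalization. We show that the algorithm really fails at the order of smoothness where the bound becomes vacuous. Table 1 collects the results.

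| Algorithm | Smoothness | Iterations | Worst-case risk | Source |
|---|---|---|---|---|
| DP-SGD (minimization) | $L=O(\sqrt n)$ | $\asymp n$ | $O(n^{-1/2})$ | Bassily et al. (2019) |
| DP-SGDA, $\eta=n^{-1/2}$ | any $L$ | $n$ | $O(e^{L^2/2}n^{-1/2})$ | Yang et al. (2022) |
| DP-SGDA, $\eta=n^{-1/2}$ | $L^2\ge C_0\log n$ | $n$ | $\tilde\Omega(1)$ | Corollary 1 |
| DP-SGDA, tuned | $L\ge1$ | $n$ | $\tilde\Theta(\min\{Ln^{-1/2},n^{-1/4}\})$ | Corollary 2 |
| DP-SGDA, tuned | $1\le L\le n^{1/6}$ | $n\le T\le n^{4/3}/\log^{62}n$ | $\tilde\Theta(n^{-1/2}+LT^{-1/2})$ | Corollary 2 |

*Table 1: Summary of results, for constant $\epsilon$ and a dimension in which the optimal rate is $n^{-1/2}$. "Tuned" means the best constant step size $\eta\le \log n/\sqrt T$.*

Our contributions are as follows.

- We prove that DP-SGDA overfits once $L^2\eta^2T\ge C_0\log n$. For $T=n$, the lower bound matches, up to logarithms, the upper bound that holds with no smoothness at all. To our knowledge, it is the first overfitting result for averaged SGDA, private or not, that needs only logarithmic smoothness.
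- We obtain matching upper and lower bounds for the tuned algorithm. Without privacy noise, they show that mini-batch SGDA needs $\tilde\Theta(\min\{L^2n,n^2\})$ iterations for every $L\ge1$.
- We embed a nonconvex gradient flow into SGDA on a smooth convex-concave function.

### 1.1 Motivating Example

For $f=Lpq$, one step of gradient descent ascent multiplies $p+\mathrm iq$ by $1+\mathrm i\eta L$. The iterates spiral outward. This alone is harmless, because the rotation cancels in the average.

Now add a primal variable $s$ and the convex penalty $\frac L2(|p|-s)_+^2$. The spiral hits this movable wall twice per turn and pushes it outward, with an average force proportional to $s$. So $s$ behaves as if a *concave* quadratic had been added to its loss. Since $s$ does not rotate, its motion survives averaging. Our construction couples many such units.

### 1.2 Related Work

**Stability and generalization of SGDA.** The exponential factor appears in Farnia and Ozdaglar (2021) and Lei et al. (2021). Zeng et al. (2026) extend the stability analysis to biased gradients. The closest lower bound is due to Farnia and Ozdaglar, who show that exponential growth is attained by the last iterate on $w^\top(z-v)$. In that example the iterates diverge. In ours the domain is bounded and the output solves the empirical problem at the optimal rate.

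**Overfitting in convex optimization.** Gradient descent can be unstable (Bassily et al., 2020) and can overfit (Amir et al., 2021; Schliserman et al., 2025) on nonsmooth convex losses. This cannot happen for $L\le2/\eta$ and the usual number of steps (Hardt et al., 2016). We borrow the idea of storing the sample in the iterate from Schliserman et al., and a maximum over separated codewords from Feldman (2016). Our membership test is a correlation test, as in Dwork et al. (2015).

**Dynamics in games.** Discretized zero-sum dynamics are known to expand (Bailey and Piliouras, 2018; Cheung and Piliouras, 2019; Rosca et al., 2021). Andrade et al. (2021) embed general dynamical systems in replicator dynamics for general matrix games. Our embedding must stay inside a convex-concave problem and tolerate privacy noise.

**Other private algorithms.** Proximal and regularization methods reach optimal or near-optimal rates (Boob and Guzmán, 2021; Zhang et al., 2022), even for the strong gap without smoothness (Bassily et al., 2023). Our lower bounds therefore concern DP-SGDA, and not the statistical problem.

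## 2 Problem Formulation

### 2.1 Assumptions and Notations

An instance $(f,\mathcal W,\mathcal V,\mathcal D)$ is *$L$-admissible* if the following hold.

- **(A1)** $\mathcal W$ and $\mathcal V$ are closed convex subsets of the unit ball of $\mathbb R^d$ that contain $0$.
- **(A2)** Each $f(\cdot,\cdot;z)$ is convex-concave and $1$-Lipschitz in each argument.
- **(A3)** Each $\nabla f(\cdot,\cdot;z)$ is $L$-Lipschitz.

Logarithms are natural. The symbols $\tilde\Theta$ and $\tilde\Omega$ hide powers of $\log n$.

### 2.2 DP-SGDA Algorithm

The algorithm receives $S\sim\mathcal D^n$ and starts at $(w_0,v_0)=(0,0)$. At step $t$ it draws $m$ samples from $S$ with replacement. With $f_t$ their average loss, it sets
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta(\nabla_wf_t(w_t,v_t)+\mathsf n_t)\big),\qquad v_{t+1}=\Pi_{\mathcal V}\big(v_t+\eta(\nabla_vf_t(w_t,v_t)+\mathsf n_t')\big),$$
where $\mathsf n_t,\mathsf n_t'\sim\mathcal N(0,\sigma^2I)$ are independent. It returns the average $(\bar w,\bar v)$ over $0\le t<T$.

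The *private calibration* fixes a constant $\epsilon\in(0,1]$ and takes
$$\delta=n^{-2},\qquad \sigma=\frac{8\sqrt{T\log(1/\delta)}}{n\epsilon},\qquad m=\Big\lceil n\sqrt{\tfrac{\epsilon}{4T}}\Big\rceil,\qquad d=\Big\lfloor\frac{n\epsilon^2}{\log(1/\delta)}\Big\rfloor .$$
The values of $\sigma$ and $m$ are those of Yang et al. (2022, Remark 1). In this dimension the optimal rate is $\Theta(n^{-1/2})$, and $d\sigma^2\le64T/n$.

### 2.3 Measures of Utility

The weak PD population risk is
$$\triangle^w=\max_{v\in\mathcal V}\mathbb E[F(\bar w,v)]-\min_{w\in\mathcal W}\mathbb E[F(w,\bar v)].$$
Replacing $F$ by the empirical loss gives $\triangle_S^w$. The strong PD risk is at least $\triangle^w$, so our lower bounds apply to it too. We write $\mathcal R$ for the supremum of $\triangle^w$ over $L$-admissible instances.

For $T\ge n$, Lemmas 3 and 6 of Yang et al. (2022) give
$$\triangle^w_S=O\Big(\frac1{\eta T}+\eta+\frac1{\sqrt{mT}}+\eta d\sigma^2\Big),\tag{1}$$
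$$\triangle^w-\triangle^w_S=O\Big(\min\Big\{\frac{\eta T}{n}e^{L^2\eta^2T/2},\ \eta\sqrt T+\frac{\eta T}n\Big\}\Big).\tag{2}$$

## 3 Main Results

### 3.1 Overfitting at Logarithmic Smoothness

**Theorem 1.** There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$, $M\ge\log n$ and $\Gamma=\max\{1,n\sigma^2\}$. Suppose that
$$\frac{n\Gamma}{M^2}\le T\le n^2,\qquad \eta\sqrt T\le M,\qquad d\ge\frac n{M^2},\qquad M^{60}\Gamma\le\min\{m,n^{1/3}\}.\tag{3}$$
If $L^2\eta^2T\ge C_0\log n$, then
$$\mathcal R\ \ge\ M^{-36}\,\frac{\eta\sqrt T}{\Gamma}.$$

The proof is in Appendices A–C and has four parts.

1. Units like the one in Section 1.1 make the primal iterate follow a nonconvex gradient flow for time of order $\log n$.
2. The flow amplifies noisy statistics of $S$ into a sign vector $b$.
3. It then evaluates a circuit of logarithmic depth that encodes $b$.
4. Distinct codewords are far apart, so a smooth convex loss can read $b$ and use it to distinguish training points from fresh ones. A dual variable multiplies this part of the loss. It stays at zero during training, but the population risk charges for it.

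**Corollary 1.** Use the private calibration with $T=n$ and $\eta=n^{-1/2}$, and let $n$ be large. Then $\triangle_S^w=O(n^{-1/2})$ on every admissible instance, and $\mathcal R=O(e^{L^2/2}n^{-1/2})$. If $L^2\ge C_0\log n$, then $\mathcal R\ge\log^{-38}n$.

**Remark 1.** These are the parameters of Theorem 2(a) of Yang et al. (2022). The worst-case risk is $n^{-1/2+o(1)}$ for $L=o(\sqrt{\log n})$ and $n^{-o(1)}$ for $L\ge\sqrt{C_0\log n}$. The threshold is therefore located up to a constant factor.

### 3.2 The Best Step Size

Let $\mathcal R^*$ be the infimum of $\mathcal R$ over $0<\eta\le\log n/\sqrt T$. This range contains both step sizes proposed in Theorem 2 of Yang et al. (2022).

**Corollary 2.** Let $L\ge1$ and $n\le T\le n^2$. Then
$$\mathcal R^*=\tilde\Theta\Big(\frac1{\sqrt n}+\min\Big\{\frac L{\sqrt T},\ T^{-1/4}\Big\}\Big)$$
in each of the following cases:

a) the private calibration, with $T=n$;

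b) the private calibration, with $L\le n^{1/6}$ and $T\le n^{4/3}/\log^{62}n$;

c) $\sigma=0$, with $m\ge\log^{60}n$ and $d\ge n$.

Both corollaries are proved in Appendix D.

**Remark 2.** For fixed $L$, Theorem 2(a) of Yang et al. is unaffected. Their appendix restates it with a step size scaled by $L^{-1/2}$ and a bound that displays no $L$. Part a) shows that this bound is not uniform in $L$, and that no step size in our range makes it so.

## 4 Conclusion

Smoothness protects DP-SGDA from overfitting only while $L^2\eta^2T$ is at most of order $\log n$. Beyond that point, the algorithm can encode its training set despite convexity, averaging and noise.

The results are asymptotic, and we have not optimized the powers of $\log n$. We do not cover step sizes above $\log n/\sqrt T$, varying step sizes, or single-sample batches. The private iteration complexity for $L>n^{1/6}$ also remains open.

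## Appendix A: The Hard Instance

In Appendices A–C all implied constants are absolute. We take $n_0$ large, so that $M$ exceeds any given constant. Condition (3) implies $n\ge M^{180}$ and $T\ge n/M^2$.

### A.1 The Distribution and the Code

Set
$$k=\lfloor n/(M^{24}\Gamma)\rfloor\ge n^{2/3},\qquad \pi=M^{10}k/n\asymp M^{-14}/\Gamma .$$
A sample $z\in\mathbb R^k$ equals $0$ with probability $1-\pi$. Otherwise it is uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$. Let $Z=\sum_{z\in S}z$, and let $n_i$ count the samples equal to $\pm\mathbf e_i$.

We use a standard fact about random regular graphs (Hoory et al., 2006, Section 4). There is $\rho>0$ such that, for all large $k$, some $8$-regular bipartite graph with $k$ vertices per side has the following property: every left set $X$ with $|X|\le\rho k$ has at least $6|X|$ neighbors.

Let $\ell=\lceil\log n\rceil$. We build a directed acyclic graph in which node $j$ has a parent set $P(j)$.

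- Layer $0$ consists of $k$ *inputs*.
- Each of the layers $1,\dots,\ell$ consists of $k$ *gates*. The parents of a gate are its neighbors in the preceding layer, under the graph above.
- There are $k$ *constants*, which have no parents. Inputs, gates and constants form the $K=(\ell+2)k$ *circuit nodes*.
- Each circuit node $j$ has a *clock*, with no parents, and an *output*, whose parents are $j$ and this clock.

There are $N=3K$ nodes, each with at most $8$ parents and $9$ children.

Given $b\in\{\pm1\}^k$, label input $i$ by $c_i=b_i$. Label every other node by $c_j=\prod_{i\in P(j)}c_i$, where the empty product is $1$. Let $c(b)\in\{\pm1\}^K$ list the labels of the outputs. These equal the labels of the corresponding circuit nodes.

**Lemma 1.** If $b\ne b'$, then $\langle c(b),c(b')\rangle\le(1-2M^{-2})K$.

*Proof.* We use the unique-neighbor argument of Sipser and Spielman (1996). Let $X_l$ be the set of nodes in layer $l$ whose two labels differ. If $|X_l|\le\rho k$, its $8|X_l|$ edges reach at least $6|X_l|$ nodes. At least $4|X_l|$ of these receive exactly one edge, and so belong to $X_{l+1}$. Since $X_0\neq\emptyset$ and $4^\ell>k$, some layer has $|X_l|>\rho k\ge M^{-2}K$. ∎

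### A.2 The Potential and the Decoder

Fix odd, nondecreasing $C^2$ functions $\psi$ and $\chi$ as follows. The function $\psi$ equals $0$ on $[0,1/3]$ and $1$ on $[2/3,\infty)$. The function $\chi$ is the identity on $[0,1]$ and is constant on $[3/2,\infty)$.

Let $\tau=200\log n$. Put $\omega_j=1/\tau$ for clocks and outputs, and $\omega_j=1$ for gates and constants. For $x\in\mathbb R^N$ define
$$V(x)=-\frac12\sum_{i\text{ input}}\chi(x_i)^2-\sum_{j\text{ not an input}}\omega_j\,\chi(x_j)\prod_{i\in P(j)}\psi(x_i).$$
The degrees are bounded, so $|\partial_jV|\le C_V$ and $\|\nabla^2V\|_{\rm op}\le C_V$ for an absolute constant $C_V\ge1$. Also, $\partial_jV=0$ whenever $|x_j|\ge3/2$.

For $y\in\mathbb R^K$ let
$$Q(y;z)=\max_{b\in\{\pm1\}^k}\big(1-M^{-2}\langle b,z\rangle\big)\frac{\langle c(b),y\rangle}K,\qquad \tilde Q(y;z)=\min_{y'}\Big\{Q(y';z)+\frac{M^9}{2K}\|y-y'\|^2\Big\}.$$
The function $Q$ is convex and $2/\sqrt K$-Lipschitz. Hence its Moreau envelope $\tilde Q$ is convex, $2/\sqrt K$-Lipschitz and $M^9/K$-smooth, and satisfies $Q-2M^{-9}\le\tilde Q\le Q$.

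Let $\mathrm{ref}(y)$ be the mean of the $k$ coordinates of $y$ attached to the constants. The *decoder* is the convex function
$$H(y;z)=\|z\|\Big(\tilde Q(y;z)-(1-M^{-8})\,\mathrm{ref}(y)-\tfrac1{40}M^{-8}\Big).$$
It satisfies $H(0;z)\le0$, and $|H|=O(\|z\|)$ on $[-3,3]^K$.

**Lemma 2.** If $\beta\ge0$ and $\|y-\beta c(b)\|_\infty=O(M^{-9})$, then
$$H(y;z)=\|z\|\Big(\beta\big(M^{-8}-M^{-2}\langle b,z\rangle\big)-\tfrac1{40}M^{-8}+O(M^{-9})\Big).$$

*Proof.* At $y=\beta c(b)$ we have $\mathrm{ref}(y)=\beta$. The maximum defining $Q$ is attained at $b$, by Lemma 1 and the inequality $(1+M^{-2})(1-2M^{-2})\le1-M^{-2}$. Both $Q$ and $\mathrm{ref}$ are $2$-Lipschitz for $\|\cdot\|_\infty$, and $|\tilde Q-Q|\le2M^{-9}$. ∎

### A.3 The Loss

Set
$$h=\frac\tau T,\qquad \theta=4\sqrt{C_Vh},\qquad \kappa=M^{-13},\qquad a=M^{10}\eta\sqrt{\frac{\Gamma T}n},\qquad U=\frac{\eta\sqrt T}{2M}.$$
Then $\theta\le M^{-60}$ and $\theta^2T\asymp\log n$.

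The variables are $w=a(p-4\cdot\mathbf 1,x)$ and $v=(aq,u)$. Their domains are the boxes
$$p,q\in[-8,8]^N,\qquad x\in[-3,3]^N,\qquad u\in[0,U].$$
Unused coordinates of $\mathbb R^d$ are fixed at zero. Write $s_j=4+x_j$, and let $x^{\rm in},x^{\rm out}$ be the input and output coordinates of $x$. Define
$$\Phi=\sum_{j=1}^N\Big[\theta p_jq_j+\frac\theta2(|p_j|-s_j)_+^2+\frac{\theta^2}4s_j^2\Big]+2hV(x)-2h\kappa\big\langle nz+\tfrac12\mathbf 1,\,x^{\rm in}\big\rangle,$$
$$f(w,v;z)=\frac{a^2}\eta\,\Phi+M^{-12}\,u\,H(x^{\rm out};z).$$

**Lemma 3.** If $C_0$ is a large enough absolute constant, this instance is $L$-admissible.

*Proof.* We have $a^2k\asymp M^{-4}\eta^2T$ and $N=O(Mk)$. Hence
$$a\sqrt N=O(M^{-3/2}\eta\sqrt T)=O(M^{-1/2}).\tag{4}$$
Together with $U\le1/2$ and $2N\le d$, this gives (A1).

The loss is affine in $v$. It is convex in $w$ because $2hC_V\le\theta^2/2$, the wall terms are convex, and $u\ge0$.

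The last term of $\Phi$ contributes at most $4ah\kappa n/\eta=4\tau M^{-3}\sqrt{\Gamma n/T}=O(1/M)$ to $\|\nabla f\|$. The other terms of $\Phi$ contribute $O(a\theta\sqrt N/\eta)=O(1/M)$. The decoder contributes $M^{-12}\,O(1+U/(a\sqrt k))=O(1/M)$. This gives (A2).

Since $s_j\ge1$, the wall terms have $O(\theta)$-Lipschitz gradients. So $a^2\Phi/\eta$ is $O(\theta/\eta)$-smooth in $(w,v)$. The decoder term has smoothness
$$M^{-12}\,O\Big(\frac{UM^9}{a^2k}+\frac1{a\sqrt k}\Big)=O\Big(\frac1{\eta\sqrt T}\Big).$$
The total is $O(\sqrt{\log n}/(\eta\sqrt T))$, which gives (A3). ∎

## Appendix B: Analysis of the Trajectory

### B.1 The Free Process

The *free process* runs the algorithm with the same batches and noise, but without projections and without the decoder term. Appendix C shows that it agrees with the true run with high probability.

Fix a node $j$ and drop its index. Put $\zeta_t=p_t+\mathrm iq_t$ and $\lambda_t=\theta(|p_t|-s_t)_+$. Then $\zeta_0=s_0=4$, and
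$$\zeta_{t+1}=(1+\mathrm i\theta)\zeta_t-\lambda_t\,\mathrm{sgn}(p_t)+\xi_t,\qquad s_{t+1}=s_t+\lambda_t-\frac{\theta^2}2s_t+2h\phi_t+\iota_t+\xi'_t.\tag{5}$$
The terms in (5) are as follows.

- The force is $\phi_t=-\partial_jV(x_t)$, plus $\kappa(Z_j+\frac12)$ if $j$ is an input.
- For an input, $\iota_t$ is $2h\kappa n$ times the difference between the batch mean of $z_j$ and $Z_j/n$. For other nodes $\iota_t=0$.
- The variables $\mathrm{Re}\,\xi_t$, $\mathrm{Im}\,\xi_t$, $\xi_t'$ are independent $\mathcal N(0,\varsigma^2)$, with $\varsigma=\eta\sigma/a$. Note that $\varsigma\sqrt{\log n}\le M^{-10}\theta$.

Let $\xi_t^\parallel$ be the component of $\xi_t$ along $\tilde\zeta_t:=\zeta_{t+1}-\xi_t$, using any fixed direction if $\tilde\zeta_t=0$. This direction does not depend on the noise at time $t$. So, given the data and the batches, the $\xi_t^\parallel$ are i.i.d. $\mathcal N(0,\varsigma^2)$, and
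$$\gamma_t:=\tfrac12(\xi^\parallel_t+\xi_t')$$
are i.i.d. $\mathcal N(0,\varsigma^2/2)$.

Put $t_\circ=\lceil7/\theta\rceil$ and $\nu=\varsigma/\sqrt h$, so that $\nu\sqrt{\log n}=O(M^{-10})$. Let $\mathcal E$ be the event that the following hold for all nodes and all $0\le t<t'\le T$. Unmarked sums run over $t\le l<t'$.

- **(E1)** $M^{10}/2\le n_i\le2M^{10}$ for all $i$, and $\sum_i|Z_i|\ge M^5k/4$.
- **(E2)** $|\sum\iota_l|\le M^{-30}$.
- **(E3)** $\sum\xi_l^\parallel$ and $\sum\xi'_l$ are $O(M^{-10}\theta\sqrt{t'-t})$. So is $\sum(1+\mathrm i\theta)^{t'-1-l}\xi_l$ when $t'-t\le t_\circ$.
- **(E4)** $\sum_{l<t'}(1+h)^{-l-1}\gamma_l=O(\nu\sqrt{\log n})$.

**Lemma 4.** With suitable constants in (E3) and (E4), $\mathbb P(\mathcal E)=1-O(1/k)$.

*Proof.* The bounds on $n_i$ follow from Chernoff's inequality. Given the counts, the $Z_i$ are independent Rademacher sums, with $\mathbb E|Z_i|\ge\sqrt{n_i/3}$ and $\mathbb EZ_i^2=n_i$. Chebyshev's inequality then completes (E1).

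Given $S$, the sum in (E2) is $2h\kappa n/m$ times a sum of at most $mT$ independent centered variables. Each is bounded by $2$ and has variance at most $2M^{10}/n$. Since $n/(mT)\le M^{-58}$, Bernstein's inequality bounds the sum by
$$O\Big(\kappa\tau\Big(\sqrt{\tfrac{M^{10}n\log n}{mT}}+\tfrac{n\log n}{mT}\Big)\Big)=O(M^{-35}),$$
except with probability $n^{-10}$. Conditions (E3) and (E4) are Gaussian tail bounds. A union bound over $O(n^5)$ choices of node and times finishes the proof. ∎

### B.2 Simulating the Gradient Flow

We first record an elementary barrier principle.

**Lemma 5.** Let real sequences satisfy $|y_{t'}-y_t-h\sum_{t\le l<t'}F_l|\le\varepsilon$ for all $t<t'$, and $h|F_l|\le\varepsilon$ for all $l$. Suppose that $y_{t_0}\ge c$, and that $F_l\ge0$ whenever $l\ge t_0$ and $y_l\in[c-2\varepsilon,c)$. Then $y_t\ge c-2\varepsilon$ for all $t\ge t_0$.

*Proof.* Let $t'$ be the first violation, and let $t\in[t_0,t')$ be the last earlier time with $y_t\ge c$. Then $F_l\ge0$ for $t<l<t'$. So $y_{t'}\ge y_t+hF_t-\varepsilon\ge c-2\varepsilon$, a contradiction. ∎

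The next lemma is the core of the construction. It says that $x$ follows noisy gradient descent on the nonconvex function $V$, with step size $h$.

**Lemma 6.** On $\mathcal E$, every node satisfies the following for all $t\le T$:
$$|x_t|\le2,\qquad \big||\zeta_t|-s_t\big|\le M^{-18},\qquad \Big|x_t-\sum_{l<t}(h\phi_l+\gamma_l)\Big|\le M^{-16}.\tag{6}$$
Moreover, for all $t<t'\le T$,
$$\Big|x_{t',j}-x_{t,j}+h\sum_{t\le l<t'}\partial_jV(x_l)\Big|\le\begin{cases}M^{-1}&\text{if $j$ is an input,}\\ M^{-9}&\text{otherwise.}\end{cases}\tag{7}$$

*Proof.* Write $r_t=|\zeta_t|$, $g_t=r_t-s_t$ and $\varepsilon_0=M^{-18}$. Let $t^*$ be the first time at which some node has $|x_t|>2$ or $|g_t|>\varepsilon_0$, and let $t^*=T$ if there is no such time. We prove the claims for all times up to and including $t^*$. This shows that no violation occurs.

*Step 1: the amplitude.* For $t<t^*$ we have $s_t\in[2,6]$, $\lambda_t\le\theta\varepsilon_0$ and $|2h\phi_t|\le\theta^2/4$. Expanding the square gives
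$$|\tilde\zeta_t|^2=(1+\theta^2)r_t^2-2\lambda_t|p_t|+O(\theta\lambda_t).$$
If $\lambda_t>0$, then $s_t<|p_t|\le r_t\le s_t+\varepsilon_0$, so $|p_t|/r_t=1+O(\varepsilon_0)$. Also $r_{t+1}=|\tilde\zeta_t|+\xi_t^\parallel+O(|\xi_t|^2)$, and $|\xi_t|=O(M^{-10}\theta)$ by (E3). Therefore
$$r_{t+1}=r_t+\frac{\theta^2}2r_t-(1+O(\varepsilon_0))\lambda_t+\xi^\parallel_t+O(M^{-20}\theta^2).\tag{8}$$
Subtracting the recursion for $s_t$ gives
$$g_{t+1}=g_t+\theta^2D_t-(2+O(\varepsilon_0))\lambda_t+\xi_t^\parallel-\xi_t'-\iota_t,\qquad D_t\in[1,7].\tag{9}$$

*Step 2: lower bound on $g$.* Suppose $g_{t'}<0$, and let $t<t'$ be the last time with $g_t\ge0$. Then $\lambda_l=0$ for $t<l<t'$. By (9),
$$g_{t'}\ge-3\theta+\theta^2(t'-t)-O\big(M^{-10}\theta\sqrt{t'-t}\big)-M^{-30}\ge-O(M^{-20})>-\varepsilon_0.$$

*Step 3: upper bound on $g$.* For $t\le t'\le\min\{t+t_\circ,t^*\}$, equation (9) and $\sqrt\theta\le M^{-30}$ give
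$$g_{t'}\le g_t-\sum_{t\le l<t'}\lambda_l+O(M^{-30}).\tag{10}$$
Suppose $t+t_\circ\le t^*$ and $g_t\ge\varepsilon_0/2$. We claim that $\Sigma:=\sum_{t\le l<t+t_\circ}\lambda_l=\Omega(\varepsilon_0^{3/2})$. We may assume $\Sigma\le\varepsilon_0/20$. Then (5), (E2) and (E3) give, for $l<t_\circ$,
$$|\zeta_{t+l}-(1+\mathrm i\theta)^l\zeta_t|\le1.1\,\Sigma+O(M^{-30}),\qquad s_{t+l}\le s_t+\Sigma+O(M^{-30}).$$
The point $(1+\mathrm i\theta)^l\zeta_t$ has modulus at least $r_t$, and it makes a full turn in steps of angle $\arctan\theta$. Its real part therefore has absolute value at least $r_t-\varepsilon_0/8$ for $\Omega(\sqrt{\varepsilon_0}/\theta)$ values of $l$. For each of them $\lambda_{t+l}\ge\theta\varepsilon_0/4$. This proves the claim.

Since $\varepsilon_0^{3/2}=M^{-27}$, the claim and (10) give $g_{t+t_\circ}\le g_t$ whenever $g_t\ge\varepsilon_0/2$. Induction over multiples of $t_\circ$, followed by (10), gives $g_t\le\varepsilon_0/2+O(M^{-30})<\varepsilon_0$ for all $t\le t^*$.

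*Step 4: the slow motion.* Add (8) to the recursion for $s_t$. The wall force cancels to leading order, and $\frac{\theta^2}2(r_t-s_t)=O(\varepsilon_0\theta^2)$. Thus
$$(r+s)_{t+1}-(r+s)_t=2h\phi_t+2\gamma_t+\iota_t+O(\varepsilon_0\theta^2+\varepsilon_0\lambda_t).$$
Summing (9) gives $\sum_{t<t^*}\lambda_t=O(\log n)$. The accumulated error is therefore $O(\varepsilon_0\log n)=O(M^{-17})$. Since $r+s=8+2x+g$, the third bound in (6) follows.

On any time interval, the $\gamma_l$ sum to $O(M^{-19/2})$. The data force on an input contributes at most $\tau\kappa(|Z_j|+\frac12)=O(M^{-2})$. This proves (7).

Finally, $\partial_jV$ vanishes for $|x_j|\ge3/2$. Lemma 5, applied to $\pm x_j$ with $c=-3/2$, gives $|x_j|\le3/2+2/M<2$. ∎

### B.3 Reading the Sample

For an input $i$, let $t_i$ be the first time at which $|x_{t,i}|\ge1/4$. Let $b_i$ be the sign of $x_{t_i,i}$.

**Lemma 7.** There is an event $\mathcal E'\subseteq\mathcal E$ of probability $1-O(1/k)$ on which $t_i\le35h^{-1}\log n$ for all $i$, and
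$$\sum_{z\in S}\langle b,z\rangle\ge M^{-6}\sum_{z\in S}\|z\|.\tag{11}$$

*Proof.* Fix $i$. Before time $t_i$ we have $\phi_t=x_t+\kappa(Z_i+\frac12)$. Define
$$Y_{t,t'}=x_t+\sum_{t\le l<t'}(1+h)^{t-l-1}\big(h\kappa(Z_i+\tfrac12)+\gamma_l\big).$$
On $\mathcal E$, (6) and summation by parts give
$$\big|(1+h)^{t-t'}x_{t'}-Y_{t,t'}\big|\le2M^{-16}\qquad\text{for }t\le t'\le\min\{t_i,T\}.\tag{12}$$
Let $W=\lceil17h^{-1}\log M\rceil$, so that $(1+h)^{-W}\le M^{-16}$. By (12), $t_i>t+W$ forces $|Y_{t,t+W}|\le3M^{-16}$. We consider two cases.

If $\nu\le M^{-14}$, then $|Z_i+\frac12|\ge\frac12$ and (E4) give $|Y_{0,W}|\ge\kappa/4-O(M^{-27/2})>3M^{-16}$. Hence $t_i\le W$.

If $\nu>M^{-14}$, condition on the data, the batches and the noise before time $t$. Then $Y_{t,t+W}$ is Gaussian with variance at least $\nu^2/5$. It lies in $[-3M^{-16},3M^{-16}]$ with probability at most $1/M$. The probability that this happens in each of the first $J=\lceil2\log n/\log M\rceil$ consecutive windows is at most $M^{-J}\le n^{-2}$. We have $JW\le35h^{-1}\log n$, so a union bound over $i$ proves the first claim.

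Now take $t=0$ and $t'=t_i$ in (12). By (E4),
$$(1+h)^{-t_i}x_{t_i}=\kappa(Z_i+\tfrac12)\big(1-(1+h)^{-t_i}\big)+O(M^{-10}).$$
The right side is $O(M^{-3})$ and $|x_{t_i}|\ge1/4$, so $(1+h)^{-t_i}\le1/2$. Consequently $b_i=\mathrm{sgn}\,Z_i$ whenever $|Z_i|\ge M^4$. By (E1),
$$\sum_ib_iZ_i\ge\tfrac14M^5k-2M^4k\ge2M^4k\ge M^{-6}\sum_in_i,$$
which is (11). ∎

### B.4 Writing the Codeword

**Lemma 8.** There is a deterministic sequence $\beta_t\in[0,1]$, with $\frac1T\sum_{t<T}\beta_t\ge\frac1{20}$, such that on $\mathcal E'$
$$\|x_t^{\rm out}-\beta_t\,c(b)\|_\infty=O(M^{-9})\qquad\text{for all }t\le T.$$

*Proof.* Let $c_j$ be the labels generated by $b$, and put $y_j=c_jx_j$. Since $\psi$ and $\chi$ are odd, this change of signs leaves $V$ invariant. So (7) also holds for $y$.

The force $F_j=-\partial_jV(y)$ is the sum of two parts. The first is $\chi(y_j)\chi'(y_j)$ for an input, and $\omega_j\chi'(y_j)\prod_{i\in P(j)}\psi(y_i)$ for any other node. The second is the feedback
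$$\psi'(y_j)\sum_{j':\,j\in P(j')}\omega_{j'}\,\chi(y_{j'})\prod_{i\in P(j')\setminus\{j\}}\psi(y_i),$$
which vanishes when $|y_j|\le1/3$.

*No node takes the wrong sign.* An input has $|y_i|<1/4$ before $t_i$. From $t_i$ on, Lemma 5 with $c=1/4$ gives $y_i\ge1/5$. Now take the other nodes in topological order. If all parents of $j$ stay above $-1/3$, then $F_j\ge0$ whenever $y_j\in[-1/3,0]$. Lemma 5 gives $y_j\ge-2M^{-9}$ at all times. It follows that every feedback term is at least $-O(M^{-9})$.

*The circuit settles.* Call a node *settled* once $y_j\ge2/3$ at all later times. Consider an input after time $t_i$, or a gate or constant whose parents are all settled. Such a node has $F_j\ge1/6$ whenever $y_j\le1$. By (7) it reaches $1$ within $8/h$ steps, and by Lemma 5 it is then settled. So all circuit nodes are settled by time
$$h^{-1}\big(35\log n+8(\ell+1)\big)\le T/4.$$

*The outputs move together.* Let $\alpha$ and $\beta$ be the $y$-coordinates of the clock and the output of a circuit node $j$. Their forces are
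$$\tau^{-1}\big(\chi'(\alpha)+\psi'(\alpha)\chi(\beta)\psi(y_j)\big)\qquad\text{and}\qquad\tau^{-1}\chi'(\beta)\psi(\alpha)\psi(y_j).$$
Until $|\alpha|$ exceeds $1/3$, (7) gives $\alpha=t/T+O(M^{-9})$. Hence $\psi(\alpha)=\psi'(\alpha)=0$ for $t\le T/4$. After that time, $\psi(y_j)=1$. We may therefore replace $\psi(y_j)$ by $1$ at all times.

By (7) and the discrete Grönwall inequality, the pair stays within $O(M^{-9})$ of the solution of
$$\alpha_{t+1}=\alpha_t+\frac{\chi'(\alpha_t)+\psi'(\alpha_t)\chi(\beta_t)}T,\qquad\beta_{t+1}=\beta_t+\frac{\chi'(\beta_t)\psi(\alpha_t)}T,\qquad\alpha_0=\beta_0=0.$$
This recursion is the same for every $j$. Its solution satisfies $0\le\beta_t\le t/T$ and $\alpha_t\ge t/T$. Thus $\beta_t\ge t/T-2/3-1/T$, and the average of $\beta_t$ is at least $1/18-O(1/T)\ge1/20$. ∎

## Appendix C: Proof of Theorem 1

**The decoder stays inactive.** On $\mathcal E'$, Lemmas 2 and 8, together with (11) and (E1), show that the free process satisfies
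$$\frac1n\sum_{z\in S}H(x^{\rm out}_t;z)\le-\frac{\pi M^{-8}}{100}\qquad\text{for all }t.\tag{13}$$

Given $S$, the batch at time $t$ is independent of $x_t$. Suppose that (E1) holds and $\|x_t\|_\infty\le3$. Then $H$ is bounded, and it is nonzero on at most a fraction $2\pi$ of $S$. Also $m\pi=\Omega(M^{46})$. By Bernstein's inequality, except with probability $n^{-10}$, the batch mean of $H$ differs from its empirical mean by
$$O\big(\sqrt{\pi\log n/m}+\log n/m\big)=O(\pi M^{-22}).$$
With the same probability, the Gaussian noise in the $u$-coordinate is $O(\sqrt{M\Gamma/n})$. This is $O(\pi M^{-21})$, because $\Gamma^{3/2}\le M^{-90}\sqrt n$.

Hence there is an event $\mathcal E''\subseteq\mathcal E'$ of probability $1-O(1/k)$ on which the noisy $u$-gradient, evaluated along the free process, is negative at every step.

On $\mathcal E''$, the true run equals the free process and has $u_t=0$ for all $t$. This follows by induction. If $u_t=0$, the decoder does not affect the primal gradient. By (6), the next free iterate lies inside the boxes for $p$, $q$ and $x$. The negative $u$-gradient is projected back to $u_{t+1}=0$.

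**The population risk is large.** Let $\bar x$ be the $x$-part of $\bar w$. We have $\mathbb Ez=0$, so Lemmas 2 and 8 give, on $\mathcal E''$,
$$\mathbb E_zH(\bar x^{\rm out};z)\ge\pi M^{-8}\Big(\frac1{20}-\frac1{40}-O(M^{-1})\Big)\ge\frac{\pi M^{-8}}{50}.$$
Off $\mathcal E''$, the left side is at least $-O(\pi)$. Since $1/k\le M^{-120}$, its overall expectation is at least $\pi M^{-8}/100$.

Let $v^\circ$ be the point with $q=0$ and $u=U$. Let $w^\circ$ be the point with $p=0$ and $x=0$. Neither depends on $S$, so
$$\triangle^w\ge\mathbb E[F(\bar w,v^\circ)]-\mathbb E[F(w^\circ,\bar v)].$$
When $q=0$ we have $\mathbb E_z\Phi\ge-O(\theta^2N)$. At $w^\circ$ we have $\mathbb E_z\Phi=O(\theta^2N)$, and the decoder term is nonpositive. By (4), $a^2\theta^2N/\eta=O(\eta)$. Therefore
$$\triangle^w\ge\frac{M^{-20}U\pi}{100}-O(\eta)=\Omega\Big(M^{-35}\frac{\eta\sqrt T}\Gamma\Big)-O(\eta).$$
By (3), $\sqrt T/\Gamma\ge M^{59}$. So the right side is at least $M^{-36}\eta\sqrt T/\Gamma$. The instance is $L$-admissible by Lemma 3, which completes the proof. ∎

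## Appendix D: Proofs of the Corollaries

Take $M=\log n$. Under the private calibration, $\Gamma=128\,\epsilon^{-2}T\log n/n$. For large $n$, condition (3) then holds whenever $n\le T\le n^{4/3}/\log^{62}n$ and $\eta\sqrt T\le\log n$. It also holds in case c) of Corollary 2, where $\Gamma=1$.

*Proof of Corollary 1.* The upper bounds follow from (1) and (2). The lower bound is Theorem 1 with $\eta\sqrt T=1$ and $\Gamma=O(\log n)$. ∎

*Proof of Corollary 2.* In all cases $d\sigma^2=O(T/n)$. With $\eta=\min\{1/(L\sqrt T),\sqrt n/T\}$, the bounds (1) and (2) give $\mathcal R=O(n^{-1/2}+L/\sqrt T)$. With $\eta=T^{-3/4}$, they give $\mathcal R=O(T^{-1/4})$. This proves the upper bound.

For the lower bound, every algorithm has worst-case risk $\Omega(n^{-1/2})$ on linear losses (Nemirovski and Yudin, 1983). We also have
$$\mathcal R\ge\lambda/2,\qquad\text{where }\lambda=\min\{1,1/(2\eta T)\}.\tag{14}$$
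To see this, take $\mathcal W=[-1,1]$, $\mathcal V=\{0\}$ and $f=\lambda w$. Compare with the run on the zero loss that uses the same noise. That run has mean zero by symmetry, and the two runs differ by at most $\lambda\eta T\le1/2$. Hence $\mathbb E\bar w\ge-1/2$, which gives (14).

If $L^2\eta^2T<C_0\log n$, then (14) gives $\mathcal R=\Omega(\min\{1,L/\sqrt{T\log n}\})$. Otherwise Theorem 1 applies, and we take the geometric mean of its bound and (14) when $\lambda<1$. In either case,
$$\mathcal R=\Omega\Big(\min\Big\{\frac L{\sqrt{T\log n}},\ \frac{T^{-1/4}}{\sqrt\Gamma\,\log^{18}n}\Big\}\Big).$$
In cases a) and c) we have $\Gamma=O(\log n)$, which gives the claim. In case b), the second term is $\tilde\Omega(\sqrt n\,T^{-3/4})$. This is $\tilde\Omega(L/\sqrt T)$, because $L\le n^{1/6}$ and $T\le n^{4/3}$. ∎
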